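\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Smoothness and dimension thresholds for the lag-kernel hypothesis in the stochastic maximum principle with infinite delay}
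\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}:
Cheng's maximum principle for infinitely delayed systems assumes that the path derivatives of the coefficients have a lag kernel satisfying two Schur bounds. We determine how far smoothness can replace this hypothesis. We consider time-independent path functionals of class $C^r$ with bounded derivatives, along It\^o processes with bounded coefficients and a deterministic Lipschitz history. In finite dimensions the hypothesis holds almost surely if $r>3$, with random constants having all moments, and it can fail almost surely if $r<3$. More generally, for non-integer $r$ and $1\le p<\infty$, the linearized delay operator is always bounded on $L^p$ if and only if $r>1+2/p$. An infinite-dimensional state space adds exactly the restriction $p>1$, which becomes $p>2$ if the functional also has infinite-dimensional values. As an application, we prove a maximum principle for such memories without any kernel hypothesis, and we construct a control problem with a $C^\infty$ memory whose adjoint drift is almost surely not square integrable.

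\section{Introduction.}

When a controlled system remembers its past, its adjoint process anticipates its future. To write down the adjoint equation, one linearizes the memory along the optimal trajectory and transposes the resulting operator in the time variable. The usual theory of anticipated backward equations, which begins with Peng and Yang \cite{PY}, needs this operator to be bounded on $L^2$. A Fr\'echet derivative on a space of continuous paths, however, comes only with a bound in the supremum norm.

No difficulty arises when the memory is an integral against a fixed finite measure. This covers the point delays of Chen and Wu \cite{CW}, the general measures of Guatteri and Masiero \cite{GM}, and the recent work of Liu and Wang \cite{LW} on equations with jumps. For nonlinear functionals, Hu and Peng \cite{HP} obtained an adjoint equation of Volterra type in finite dimensions. Liu, Song and Wang \cite{LSW} obtained an anticipated backward equation in Hilbert spaces, with a generator that is Lipschitz for the $L^2$ norm in time. Cheng \cite{Ch} carried their approach over to infinite delay, assuming that the path derivative has a \emph{lag kernel} whose row and column integrals are bounded by constants $M_0$ and $M$. For related questions about linear deterministic equations, see Colonius, Manitius and Salamon \cite{CMS} and Vogt and Voigt \cite{VV}.

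The column bound $M$ couples the derivatives at all points of a rough random trajectory, so it is hard to check for a nonlinear functional. It is natural to ask whether it follows from smoothness, or whether at least the $L^2$ bound does. We know of no earlier result in either direction.

In this paper, $H$ and $F$ are separable Hilbert spaces, $\cC$ is the fading-memory space of $H$-valued paths, and $a:\cC\to F$ is a deterministic, time-independent functional in the H\"older class $C_b^r$. The process $X$ is a \emph{standard It\^o process}, meaning that it has bounded coefficients and a deterministic Lipschitz history. Writing $z_t(\theta)=z(t-\theta)$ for $\theta\ge0$, we study the random operator
\begin{equation}\label{eq:R}
(\cR z)(t)=a'(X_t)z_t,\qquad t\in[0,T],
\end{equation}
and its pathwise norm $\|\cR\|_p$ from $L^p(-\infty,T;H)$ to $L^p(0,T;F)$. The lag-kernel hypothesis implies $\|\cR\|_1<\infty$, and the duality theory of \cite{Ch} rests on $\|\cR\|_2<\infty$.

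\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and let $r>1$ be a non-integer. In each row of the following table, the condition on the right is necessary and sufficient for $\|\cR\|_p<\infty$ to hold almost surely for all spaces on the left, all $T>0$, all standard It\^o processes $X$ and all $a\in C^r_b(\cC;F)$.
\begin{center}
\begin{tabular}{l|l}
Spaces & Condition\\ \hline
$\dim H<\infty$, $\dim F<\infty$ & $r>1+2/p$\\
$H$ arbitrary, $\dim F<\infty$ & $r>1+2/p$ and $p>1$\\
$H$ and $F$ arbitrary & $r>1+2/p$ and $p>2$
\end{tabular}
\end{center}
When the condition holds, $\|\cR\|_p$ has moments of all orders. When it fails, there is an example with $\|\cR\|_p=\infty$ almost surely.
\end{theorem}

For the theory of \cite{Ch}, our results have three consequences.

\begin{itemize}
\item \textbf{The lag-kernel threshold is three derivatives.}
In finite dimensions and for $r>3$, the measures representing $a'(X_t)$, $t\in[0,T]$, are almost surely bounded by a single finite measure. This gives the lag-kernel hypothesis with random constants (Theorem~\ref{thm:three}). For $r<3$ the hypothesis can fail along a Brownian path, whatever kernel is tried (Theorem~\ref{thm:finite}).

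\item \textbf{In infinite dimensions no smoothness is enough.}
Along a Gaussian martingale driven by one scalar noise, a real-valued $C^\infty_b$ functional violates the hypothesis, and a Hilbert-valued one violates even the $L^2$ bound (Theorem~\ref{thm:infinite}). So the exponent $p=2$ used in \cite{Ch} is exactly the endpoint that is lost.

\item \textbf{The adjoint equation without a kernel hypothesis.}
For a $C^1_b$ memory and bounded coefficients with bounded derivatives, the maximum principle holds with an adjoint drift that is integrable in time (Theorem~\ref{thm:smp}). The drift is square integrable if $\dim F<\infty$ and $r>2$. It need not be if $r<2$, or if $H$ and $F$ are infinite-dimensional (Theorem~\ref{thm:drift}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and constructs the dual operator. Section~\ref{sec:upper} proves the sufficiency in Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the necessity. Section~\ref{sec:control} treats the control problem.

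\section{Preliminary.}\label{sec:prelim}

\subsection{Notations and Functional Spaces.}

Hilbert spaces are real and separable, and their norms are written $|\cdot|$. The filtration is the augmented filtration of a finite-dimensional Brownian motion $W$. We write $E_t$ for the optional projection, $\|\cdot\|_{(q)}$ for the norm of $L^q(\Omega)$, and $p'$ for the exponent conjugate to $p$. Constants $C$ are deterministic and may vary between lines.

Fix $\lambda>0$. In the lag variable, the fading-memory space is
\[
\cC=\Big\{x\in C([0,\infty);H):\lim_{\theta\to\infty}e^{-\lambda\theta}x(\theta)=0\Big\},
\qquad \|x\|=\sup_{\theta\ge0}e^{-\lambda\theta}|x(\theta)|.
\]
For $r\ge1$, a map belongs to $C^r_b(\cC;F)$ if its Fr\'echet derivatives of orders $1,\dots,\lfloor r\rfloor$ are bounded and continuous and, when $r$ is not an integer, the last one is H\"older continuous of exponent $r-\lfloor r\rfloor$. These classes decrease as $r$ increases, and $C_b^\infty$ is their intersection.

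\begin{definition}
A standard It\^o process is a continuous $H$-valued process on $(-\infty,T]$ which equals a deterministic Lipschitz function $\gamma$ on $(-\infty,0]$ and satisfies $dX=b\,dt+\sigma\,dW$ on $[0,T]$, with $b$ and $\sigma$ bounded and progressively measurable.
\end{definition}

For a family $\rho(t)\in\mathcal L(\cC,F)$, let $N_p(\rho)\in[0,\infty]$ be the best constant in
\[
\Big(\int_0^T|\rho(t)z_t|^p\,dt\Big)^{1/p}\le N_p(\rho)\,\|z\|_{L^p(\R;H)},\qquad z\in C_c(\R;H).
\]
Values of $z$ after time $T$ play no role, and we set $\|\cR\|_p=N_p(a'(X_\cdot))$.

We use three classical inequalities. If $\varepsilon_i$ are independent random signs and $x_i$ are vectors in a Hilbert space, the Kahane--Khintchine inequalities give, for $q\ge2$,
\begin{equation}\label{eq:KK}
\Big(\sum|x_i|^2\Big)^{1/2}\le C\,\E_\varepsilon\Big|\sum\varepsilon_ix_i\Big|,\qquad
\Big(\E_\varepsilon\Big|\sum\varepsilon_ix_i\Big|^q\Big)^{1/q}\le C\sqrt q\,\Big(\sum|x_i|^2\Big)^{1/2}.
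\end{equation}
For a Hilbert-valued It\^o integral and $q\ge2$, Burkholder's inequality gives
\begin{equation}\label{eq:B}
\Big\|\int g\,dW\Big\|_{(q)}\le Cq\,\Big\|\Big(\int\|g\|_{\HS}^2\,dt\Big)^{1/2}\Big\|_{(q)}.
\end{equation}
The constants in \eqref{eq:KK} and \eqref{eq:B} are absolute.

\subsection{Lag kernels and the dual operator.}

The following is Assumption~3.3 of \cite{Ch}.

\begin{definition}
A family $\rho$ satisfies the lag-kernel hypothesis if there are a finite signed measure $\nu$ on $[0,\infty)$ and a strongly measurable kernel $K(t,\theta)\in\mathcal L(H,F)$ such that $\rho(t)x=\int K(t,\theta)x(\theta)\,\nu(d\theta)$ and
\begin{align*}
M_0&=\sup_{t\in[0,T]}\int\|K(t,\theta)\|\,|\nu|(d\theta)<\infty,\\
M&=\sup_{s\le T}\int\|K(s+\theta,\theta)\|\mathbf 1_{[0,T]}(s+\theta)\,|\nu|(d\theta)<\infty .
\end{align*}
\end{definition}

In that case $N_2(\rho)^2\le M_0M$ by \cite[Theorem~3.7]{Ch}, and Tonelli's theorem gives
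\begin{equation}\label{eq:N1}
N_1(\rho)\le M .
\end{equation}
Thus $\|\cR\|_1=\infty$ excludes every choice of $\nu$ and $K$, even one depending on $\omega$.

A common reference measure and an $L^1$ dual operator exist without this hypothesis. For a finite positive measure $\nu$, we regard $\LL=L^1(\nu;H)$ as a closed subspace of $\cC^*$ through the isometry that sends $k$ to $x\mapsto\int e^{-\lambda\theta}\langle k(\theta),x(\theta)\rangle\,\nu(d\theta)$.

\begin{lemma}\label{lem:dual}
Let $a\in C^1_b(\cC;F)$ and let $X$ be a standard It\^o process.
\begin{enumerate}
\item[(i)] There is a finite positive measure $\nu$, depending only on $a$, such that $a'(x)^*f\in\LL$ for all $x\in\cC$ and $f\in F$.
\item[(ii)] For $G\in L^1(0,T;F)$ there is a unique $\cR^*G\in L^1(-\infty,T;H)$ such that
\[
\int_0^T\langle\cR z,G\rangle\,dt=\int_{-\infty}^T\langle z,\cR^*G\rangle\,ds
\]
for all bounded continuous $z$. It satisfies $\|\cR^*G\|_{L^1}\le C\|G\|_{L^1}$. If $\|\cR\|_p<\infty$ and $G\in L^{p'}$, then $\|\cR^*G\|_{L^{p'}}\le\|\cR\|_p\|G\|_{L^{p'}}$.
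\end{enumerate}
\end{lemma}

\begin{proof}
After multiplication by the weight, $\cC^*$ is the space of $H$-valued measures of finite variation. The set of all $a'(x)^*f$ is a continuous image of $\cC\times F$, so it has a dense sequence $(\mu_n)$. Take $\nu=\sum2^{-n}|\mu_n|/(1+\|\mu_n\|)$. Each $\mu_n$ lies in $\LL$ by the Radon--Nikodym theorem in $H$. Since $\LL$ is closed, (i) follows.

The map $t\mapsto a'(X_t)^*G(t)$ is Bochner integrable in $\LL$. Choose a jointly measurable version $k(t,\theta)$ and set
\[
(\cR^*G)(s)=\int e^{-\lambda\theta}k(s+\theta,\theta)\mathbf 1_{[0,T]}(s+\theta)\,\nu(d\theta).
\]
Fubini's theorem gives the identity and the $L^1$ bound. Uniqueness and the $L^{p'}$ bound follow by testing against $z\in C_c$.
\end{proof}

If $G$ is a measurable process, $k$ and hence $\cR^*G$ can be chosen measurable in $\omega$ as well.

\section{Path derivatives along It\^o processes.}\label{sec:upper}

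\subsection{A dyadic decomposition.}

By rescaling time we may assume $T=1$. Let $X$ be a standard It\^o process. For an exponent $\eta\in(0,1/2)$, to be chosen close to $1/2$, put
\[
L=1+\sup\big\{|X(s)-X(s')|\,|s-s'|^{-\eta}: s,s'\le1,\ 0<|s-s'|\le1\big\}.
\]
By Kolmogorov's criterion, $L$ has moments of all orders.

The intervals of generation $j$ are the $2^j$ half-open dyadic subintervals of $[0,1]$ of length $2^{-j}$, the last one being closed. Let $t_j$ be the left endpoint of the one containing $t$. For $j\ge1$ define
\[
y_j(t)=X_{t_j}-X_{t_{j-1}},\qquad d_j(t)=a'(X_{t_j})-a'(X_{t_{j-1}}).
\]
Both are constant on the intervals of generation $j$, and $\sup_\theta|y_j(t)(\theta)|\le L2^{-\eta j}$. For $a\in C^r_b$ with $r>1$ we have, uniformly in $t$,
\begin{equation}\label{eq:tele}
a'(X_t)=a'(X_0)+\sum_{j\ge1}d_j(t),\qquad\text{so that}\qquad
\|\cR\|_p\le N_p(a'(X_0))+\sum_{j\ge1}N_p(d_j).
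\end{equation}

When $\dim F<\infty$ we argue coordinatewise and take $F=\R$. By Lemma~\ref{lem:dual}, the map $\Phi=a'$ and its derivatives then take values in $\LL$. For a step function $k:[0,1]\to\LL$ we write
\[
[k]_0=\max_t\int|k(t)(\theta)|\,\nu(d\theta),\qquad [k]_*=\int\max_t|k(t)(\theta)|\,\nu(d\theta).
\]

\begin{lemma}\label{lem:schur}
\begin{enumerate}
\item[(i)] For a step function $k:[0,1]\to\LL$ and $1\le p<\infty$, we have $N_p(k)\le[k]_0^{1-1/p}[k]_*^{1/p}$.
\item[(ii)] For arbitrary $F$, a constant $\rho\in\mathcal L(\cC,F)$ and $2\le p<\infty$, we have $N_p(\rho)\le C\|\rho\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By H\"older's inequality,
\[
|k(t)z_t|^p\le[k]_0^{p-1}\int\max_s|k(s)(\theta)|\,|z(t-\theta)|^p\,\nu(d\theta).
\]
Integration in $t$ gives (i).

For (ii), complexify and let $\varphi$ be a smooth compactly supported probability density. The operator $z\mapsto\rho((\varphi*z)_\cdot)$ has norm at most $C\|\rho\|$ from $L^\infty(\R;H)$ to $L^\infty(\R;F)$. By Fourier inversion it is a multiplier whose symbol at $\xi$ sends $x\in H$ to $\hat\varphi(\xi)\rho(e^{-i\xi\cdot}x)$. Plancherel's theorem gives the same bound on $L^2$. Apply the Riesz--Thorin theorem and let $\varphi$ tend to the Dirac mass.
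\end{proof}

The next lemma saves a square root over the triangle inequality. It is a pathwise statement, so the operators may depend on $\omega$ in any way.

\begin{lemma}\label{lem:root}
Let $H$ be arbitrary, $j\ge1$ and $0\le n\le j$. If $A(t)\in\mathcal L(\cC,\LL)$ is constant on each interval of generation $n$, then
\[
[Ay_j]_*\le CL\sqrt j\;2^{(n+j)/2-\eta j}\max_t\|A(t)\|.
\]
\end{lemma}

\begin{proof}
On one interval of generation $n$, let $y^1,\dots,y^N$ be the successive values of $y_j$, where $N=2^{j-n}$. Put $S=\sum\varepsilon_iy^i$. By \eqref{eq:KK},
\[
\int\max_i|Ay^i|\,d\nu\le\int\Big(\sum_i|Ay^i|^2\Big)^{1/2}d\nu\le C\,\E_\varepsilon\|AS\|_{\LL}\le C\|A\|\,\E_\varepsilon\|S\|.
\]
For $\theta\ge j/\lambda$ we have $e^{-\lambda\theta}|S(\theta)|\le e^{-j}NL2^{-\eta j}\le L2^{-\eta j}$. On $[0,j/\lambda]$ take a grid of mesh at most $2^{-j(1+1/\eta)}$, with at most $e^{Cj}$ points. Since $|S(\theta)-S(\theta')|\le2NL|\theta-\theta'|^\eta$ for $|\theta-\theta'|\le1$, moving to the nearest grid point changes $S$ by at most $2L2^{-\eta j}$.

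On the grid, bound the maximum by the $\ell^q$ norm with $q=j+1$ and use the second inequality in \eqref{eq:KK}. This gives $\E_\varepsilon\|S\|\le C\sqrt{jN}\,L2^{-\eta j}$. Summing over the $2^n$ intervals proves the lemma.
\end{proof}

\subsection{Boundedness on \texorpdfstring{$L^p$}{Lp} for \texorpdfstring{$p>1$}{p>1}.}

\begin{theorem}\label{thm:upper}
Let $X$ be a standard It\^o process, $1<p<\infty$ and $a\in C^r_b(\cC;F)$ with $r>1+2/p$. If $p>2$, or if $\dim F<\infty$, then $\|\cR\|_p$ has moments of all orders.
\end{theorem}

\begin{proof}
The term $N_p(a'(X_0))$ in \eqref{eq:tele} is finite by Lemma~\ref{lem:schur}. In both cases below we first lower $r$, keeping $r>1+2/p$, and then choose $\eta<1/2$ with $\eta(r-1)>1/p$.

Suppose $p>2$. We may assume $r<2$, so that $\|d_j(t)\|\le CL2^{-\eta(r-1)j}$. Applying Lemma~\ref{lem:schur}(ii) on each of the $2^j$ intervals gives
\[
N_p(d_j)\le CL\,2^{j/p-\eta(r-1)j},
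\]
which is summable in $j$.

Suppose $1<p\le2$ and $F=\R$. We may assume $2<r<3$. Write $d_j=Ay_j$, where
\begin{equation}\label{eq:A}
A(t)=\int_0^1\Phi'\big(X_{t_{j-1}}+\vartheta y_j(t)\big)\,d\vartheta .
\end{equation}
Then $A=\sum_{n=0}^jA_n$, with
\[
A_0=\Phi'(X_0),\qquad A_n=\Phi'(X_{t_n})-\Phi'(X_{t_{n-1}})\quad(0<n<j),\qquad A_j=A-\Phi'(X_{t_{j-1}}).
\]
Each $A_n$ is constant on the intervals of generation $n$, and $\|A_n\|\le CL2^{-\eta(r-2)n}$. We have $[A_ny_j]_0\le L2^{-\eta j}\max\|A_n\|$, so Lemmas~\ref{lem:schur}(i) and~\ref{lem:root} give
\[
N_p(A_ny_j)\le CL^2\sqrt j\;2^{(n+j)/(2p)-\eta j-\eta(r-2)n}.
\]
The exponent is affine in $n$. It equals $-(\eta-\frac1{2p})j$ at $n=0$ and $-(\eta(r-1)-\frac1p)j$ at $n=j$. Both values are negative, because $2\eta>\eta(r-1)>1/p$. Summing over $n$ and $j$ yields $\|\cR\|_p\le CL^2$.
\end{proof}

\subsection{The lag-kernel hypothesis above three derivatives.}

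For $p=1$ the preceding argument would need $\eta>1/2$. Theorem~\ref{thm:infinite} will show that no argument valid in all dimensions can close this gap. In finite dimensions we use the martingale structure to gain a power of $2^{-j}$ for each deterministic bilinear map. Put $\bar X(t)=\frac12(X_{t_j}+X_{t_{j-1}})$.

\begin{lemma}\label{lem:bilinear}
Let $\dim H<\infty$. Let $B:\cC\times\cC\to\LL$ be bilinear and $B_1:\cC\to\LL$ be linear, both bounded and deterministic. For $j\ge1$ and $q\ge2$,
\[
\big\|[B(\bar X,y_j)+B_1y_j]_*\big\|_{(q)}\le Cq^2j^2\,2^{j/q-j/2}\big(\|B\|+\|B_1\|\big),
\]
where $C$ does not depend on $j$, $q$, $B$ or $B_1$.
\end{lemma}

\begin{proof}
Adjoining the constant coordinate $1$ to $X$ turns $B_1y_j$ into a bilinear term, so we take $B_1=0$. By splitting into finitely many coordinates, we may assume that $B$ acts on two scalar paths, each taken from a coordinate of $X$, and has values in $L^1(\nu;\R)$.

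\emph{Step 1: a weighted Faber--Schauder expansion.}
At level $0$ take the hat functions at the integers $i\ge0$, with coefficients $x(i)$. At level $l\ge1$ take the tents of height one on the intervals $[i2^{1-l},(i+1)2^{1-l}]$, $i\ge0$. The coefficient of a tent is the value of $x$ at the midpoint minus the mean of its values at the endpoints. If a function peaks at $\theta_{l,i}$, divide it by $w_{l,i}=e^{-\lambda\theta_{l,i}/2}$ and multiply its coefficient by $w_{l,i}$. This gives
\[
x=\sum_{l\ge0}\sum_{i\ge0}c_{l,i}(x)e_{l,i}\quad\text{in }\cC,\qquad
\Big\|\sum_i\pm e_{l,i}\Big\|\le C,\qquad \sum_iw_{l,i}^2\le C2^l,
\]
where the middle bound holds for all finite sums and all signs.

Write $c_l=(c_{l,i})_i$. We claim that for every Hilbert--Schmidt matrix $Q$ and every $t\in[0,1]$,
\begin{equation}\label{eq:coef}
\begin{gathered}
\|c_l(X_t)\|_{(q)}\le Cq,\qquad \|Qc_l(X_t)\|_{(q)}\le Cq\,2^{-l/2}\|Q\|_{\HS},\\
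\|c_l(y_j(t))\|_{(q)}\le Cq,\qquad \|Qc_l(y_j(t))\|_{(q)}\le Cq\,2^{-\max(l,j)/2}\|Q\|_{\HS},
\end{gathered}
\end{equation}
the vectors being measured in $\ell^2$. At level $0$ only the first coefficient is random, and the claim follows from \eqref{eq:B} and the Lipschitz property of $\gamma$.

For $l\ge1$, each coefficient has the form $w_{l,i}\int\chi_i\,dX$ with a deterministic step function $|\chi_i|\le1$. For $X_t$, the function $\chi_i$ is a multiple of a Haar function. For $y_j(t)$ it is the difference of two translates of such a function by at most $2^{-j}$. Hence $\chi_i$ is supported on a set of measure at most $C\delta$, where $\delta=2^{-l}$ in the first case and $\delta=2^{-\max(l,j)}$ in the second. At almost every time, at most two of the $\chi_i$ are nonzero.

The finite variation part of $X$, including the history, contributes a vector of norm at most $C\delta2^{l/2}\le C\sqrt\delta$. The martingale part has quadratic variation at most $C\delta\sum_iw_{l,i}^2\le C$. After applying $Q$, with columns $Q_i$, its quadratic variation is at most $C\delta\sum_i|Q_i|^2=C\delta\|Q\|_{\HS}^2$. Now \eqref{eq:B} proves \eqref{eq:coef}.

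\emph{Step 2: the blocks of $B$.}
Let $Q_{ll'}(\theta)$ be the matrix with entries $B(e_{l,i},e_{l',i'})(\theta)$. As in Littlewood's mixed-norm inequality \cite{Li}, two applications of \eqref{eq:KK} show that each finite submatrix $Q$ satisfies
\[
\int\|Q(\theta)\|_{\HS}\,\nu(d\theta)\le C\,\E_{\varepsilon,\varepsilon'}\Big\|B\Big(\sum_i\varepsilon_ie_{l,i},\sum_{i'}\varepsilon'_{i'}e_{l',i'}\Big)\Big\|_{\LL}\le C\|B\|.
\]
By monotone convergence the same bound holds for $Q_{ll'}$. The expansion of Step~1 and the continuity of $B$ then give, for $\nu$-almost every $\theta$,
\[
|B(\bar X(t),y_j(t))(\theta)|\le\sum_{l,l'}\big|\langle c_l(\bar X(t)),Q_{ll'}(\theta)c_{l'}(y_j(t))\rangle\big|.
\]
In each term the matrix can be placed on either factor. By the Cauchy--Schwarz inequality and \eqref{eq:coef} with exponent $2q$, the term has $L^q(\Omega)$ norm at most
\[
Cq^2\,2^{-\max(l,l',j)/2}\|Q_{ll'}(\theta)\|_{\HS}.
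\]
The maximum over the $2^j$ intervals costs a factor $2^{j/q}$. We integrate in $\theta$ by Minkowski's inequality and use $\sum_{l,l'}2^{-\max(l,l',j)/2}\le Cj^22^{-j/2}$.
\end{proof}

The Taylor coefficients of $\Phi$ along $X$ are random, so Lemma~\ref{lem:bilinear} does not apply to them directly. We expand instead around the points of a coarse deterministic net, small enough for a union bound.

\begin{theorem}\label{thm:three}
Let $H$ and $F$ be finite-dimensional, $X$ a standard It\^o process and $a\in C^r_b(\cC;F)$ with $r>3$. There are a deterministic finite measure $\nu$ and a random kernel $K$ such that, almost surely, $a'(X_t)x=\int K(t,\theta)x(\theta)\,\nu(d\theta)$ for all $t$ and $x$, and
\[
M_*=\int\sup_{t\in[0,T]}\|K(t,\theta)\|\,\nu(d\theta)
\]
has moments of all orders. In particular the lag-kernel hypothesis holds almost surely, and $M_0$, $M$ and $\|\cR\|_1$ are at most $M_*$.
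\end{theorem}

\begin{proof}
Take $H=\R^d$, $F=\R$ and $r=3+\kappa$ with $0<\kappa<1$. Choose $\eta<1/2$ so that $\epsilon=\eta\kappa/20-(1-2\eta)$ is positive. Fix $j\ge2$ and put $m=\lceil j/20\rceil\le j-1$.

\emph{Step 1: rounding.}
At each node $\theta=i2^{-m}$, $0\le i\le4^m$, round $X_{t_m}(\theta)$ down to the lattice $2^{-m}\mathbb Z^d$. Interpolate linearly, and continue by a constant after $\theta=2^m$. Call the resulting path $x(t)\in\cC$. It is constant in $t$ on each interval of generation $m$.

On $[0,2^m]$ the error is at most $CL2^{-\eta m}$. Beyond $2^m$ the weighted error is at most $C2^{-m}$, because $\gamma$ is Lipschitz. Thus all $X_{t_n}$ with $n\ge m$ lie in the ball of radius $\varrho=CL2^{-\eta m}$ around $x(t)$.

On the event $\Omega_j=\{L\le2^m\}$, the nodal values have modulus at most $C2^m$. There $x(t)$ belongs to a deterministic set $\mathcal N\subset\cC$ with
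\begin{equation}\label{eq:net}
\max_{x\in\mathcal N}\|x\|\le C2^m,\qquad \#\mathcal N\le(C4^m)^{d(4^m+1)}\le\exp(C8^m).
\end{equation}

For $x,x'\in\cC$ put $\Lambda_x(x')=\Phi'(x)+\Phi''(x)(x'-x,\cdot)$ and $\Psi_x=\Phi'-\Lambda_x$. Since $\Lambda_x$ is affine, \eqref{eq:A} gives
\begin{equation}\label{eq:split}
d_j(t)=\Lambda_{x(t)}(\bar X(t))\,y_j(t)+\tilde A(t)y_j(t),\qquad
\tilde A(t)=\int_0^1\Psi_{x(t)}\big(X_{t_{j-1}}+\vartheta y_j(t)\big)\,d\vartheta .
\end{equation}

\emph{Step 2: the remainder.}
The map $\Psi=\Psi_{x(t)}$ vanishes at $x(t)$ and has Lipschitz constant at most $C\varrho^\kappa$ on the ball of Step~1. Write $\tilde A=\sum_{n=m}^j\tilde A_n$, with
\[
\tilde A_m=\Psi(X_{t_m}),\qquad\tilde A_n=\Psi(X_{t_n})-\Psi(X_{t_{n-1}})\quad(m<n<j),\qquad\tilde A_j=\tilde A-\Psi(X_{t_{j-1}}).
\]
Each $\tilde A_n$ is constant on the intervals of generation $n$, and $\|\tilde A_n\|\le CL^22^{-\eta\kappa m-\eta n}$. Lemma~\ref{lem:root} yields
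\begin{equation}\label{eq:rem}
[\tilde Ay_j]_*\le CL^3j^{3/2}\,2^{(1-2\eta)j-\eta\kappa m}\le CL^3j^{3/2}\,2^{-\epsilon j}.
\end{equation}

\emph{Step 3: the polynomial part.}
For deterministic $x$ let $S(x)=[\Lambda_x(\bar X)y_j]_*$. Take $q=8^m$, so that $2^{j/q}\le C$. Apply Lemma~\ref{lem:bilinear} with $B=\Phi''(x)$ and $B_1=\Phi'(x)-\Phi''(x)(x,\cdot)$. For $x\in\mathcal N$ it gives $\|S(x)\|_{(q)}\le Cq^2j^22^{m-j/2}$. The function $x(\cdot)$ takes at most $2^m$ values, so by \eqref{eq:net},
\begin{equation}\label{eq:poly}
\begin{aligned}
\big\|\mathbf 1_{\Omega_j}[\Lambda_{x(\cdot)}(\bar X)y_j]_*\big\|_{(q)}
&\le2^m(\#\mathcal N)^{1/q}\max_{x\in\mathcal N}\|S(x)\|_{(q)}\\
&\le Cj^22^{8m-j/2}\le Cj^22^{-j/10}.
\end{aligned}
\end{equation}

\emph{Step 4: summation.}
We always have $[d_j]_*\le C2^j$, and $P(\Omega_j^c)$ decays faster than every power of $2^{-j}$. Fix $q_0<\infty$. For large $j$ we have $q\ge q_0$, so \eqref{eq:split}--\eqref{eq:poly} show that $\sum_j\|[d_j]_*\|_{(q_0)}<\infty$.

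Almost surely, the series in \eqref{eq:tele} therefore converges absolutely and uniformly in $t$ for $\nu$-almost every $\theta$. Let $K(t,\theta)$ be $e^{-\lambda\theta}$ times its sum, regarded as a row vector. Then $M_*\le\|\Phi(X_0)\|_{\LL}+\sum_j[d_j]_*$, which has all moments. The last assertion follows from \eqref{eq:N1}.
\end{proof}

\begin{remark}
The constants in Theorems~\ref{thm:upper} and~\ref{thm:three} cannot in general be deterministic, as \cite[Assumption~4.3]{Ch} asks. Take $H=\R^2$, $T=1$, $X=(W,0)$ with zero history, and the $C_b^\infty$ functional
\[
a(x,z)=\Big(1+\int_0^1x^2\,d\theta\Big)^{-1}\int_0^1x^2\tanh z\,d\theta .
\]
Testing against $(0,z)$ with $z$ supported in $(0,\frac12)$ gives
\[
\|\cR\|_p\ge\frac12\,\|W^2\|_{L^{p'}(0,1/2)}\Big(1+\int_0^1W^2\,ds\Big)^{-1}.
\]
Since $p'>1$, the right side is arbitrarily large near thin spikes of unit $L^2$ norm. As Wiener measure has full support, it is not essentially bounded. Theorem~\ref{thm:smp} shows that moment bounds are enough for the adjoint equation.
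\end{remark}

\section{Counterexamples.}\label{sec:lower}

In this section $W$ is scalar and all histories are zero. The functionals depend only on a bounded window of the past, so the examples apply to finite delay as well.

\subsection{Finite dimensions.}

We use a smoothed version of sampling a path $z$ at the first time when another path $x$ becomes large. As $t$ advances, the derivative keeps its weight on the same short interval of absolute time, which makes the column integral large. A lacunary sum of Weierstrass type then combines all scales.

\begin{theorem}\label{thm:finite}
Let $1<r<3$, $r\neq2$, $H=\R^2$, $T=1$ and $X=(W,0)$. There is a bounded $a\in C_b^r(\cC;\R)$ such that $\|\cR\|_p=\infty$ almost surely for every $p\ge1$ with $r\le1+2/p$. In particular the lag-kernel hypothesis fails almost surely.
\end{theorem}

\begin{proof}
For scalar paths $x,z$ and $\theta\in[0,1]$, put
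\[
I_x(\theta)=\int_\theta^1e^{x(s)}\,ds,\qquad\pi_x(\theta)=e^{x(\theta)-I_x(\theta)},\qquad
\Theta(x,z)=\int_0^1\tanh z(\theta)\,\pi_x(\theta)\,d\theta .
\]
Every derivative of $x\mapsto I_x(\theta)$, in directions of supremum norm at most one, is bounded by $I_x(\theta)$. Hence the $n$th derivative of $x\mapsto\pi_x(\theta)$ is bounded by $C_n(1+I_x(\theta))^n\pi_x(\theta)$. The substitution $s=I_x(\theta)$ gives
\[
\int_0^1(1+I_x)^n\pi_x\,d\theta\le\int_0^\infty(1+s)^ne^{-s}\,ds .
\]
So $\Theta$ and all its derivatives are bounded. With $\beta$ running over $2,4,8,\dots$, define
\begin{equation}\label{eq:a1}
a(x,z)=\sum_\beta\beta^{-r}\,\Theta(\beta x,\beta z).
\end{equation}
The series can be differentiated $n=\lfloor r\rfloor$ times. Between two points at distance $\delta$, the $n$th derivative changes by at most $C\sum_\beta\beta^{n-r}\min(1,\beta\delta)\le C\delta^{r-n}$. Thus $a\in C^r_b$.

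At $X_t=(W_t,0)$ the derivative in the first variable vanishes. For $\theta=t-s$ with $0\le s\le t$, we have $I_{\beta W_t}(\theta)=1-t+\int_0^se^{\beta W}$. Consequently, if $z$ vanishes at negative times,
\begin{equation}\label{eq:R1}
\cR(0,z)(t)=e^{t-1}\int_0^tg(s)z(s)\,ds,
\end{equation}
where
\[
g=\sum_\beta\beta^{1-r}f_\beta,\qquad f_\beta(s)=e^{\beta W(s)}\exp\Big(-\int_0^se^{\beta W(s')}\,ds'\Big).
\]
If $\|\cR\|_p<\infty$, testing against $z$ supported in $(0,\frac12)$ shows that $g\in L^{p'}(0,\frac12)$. We prove that
\begin{equation}\label{eq:g}
g\notin L^{p'}(0,\tfrac12)\quad\text{almost surely whenever }r\le1+2/p .
\end{equation}

Let $\tau_\beta$ be the first time at which $e^{\beta W}=\beta^2$. Since $2\beta^{-1}\log\beta\to0$, we have $P(\tau_\beta>\frac14)\to0$. By It\^o's formula,
\[
\E\int_0^{\tau_\beta\wedge1}e^{\beta W}ds=2\beta^{-2}\big(\E e^{\beta W(\tau_\beta\wedge1)}-1\big)\le2 .
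\]
For $R\ge1$ let $\mathcal E_\beta$ be the event that
\[
\tau_\beta\le\tfrac14,\qquad\int_0^{\tau_\beta}e^{\beta W}ds\le R,\qquad\sup_{0\le s\le\beta^{-2}}\beta\,|W(\tau_\beta+s)-W(\tau_\beta)|\le R .
\]
The inequalities of Markov and Doob give $\liminf_\beta P(\mathcal E_\beta)\ge1-3/R$. So infinitely many $\mathcal E_\beta$ occur with probability at least $1-3/R$.

On $\mathcal E_\beta$ we have $f_\beta\ge c\beta^2$ throughout $[\tau_\beta,\tau_\beta+\beta^{-2}]\subset[0,\frac12]$, with $c=\exp(-2R-e^R)$. For $p=1$ this gives $\|g\|_{L^\infty(0,1/2)}\ge c\beta^{3-r}$, which tends to infinity. For $p>1$ the assumption on $r$ reads $(3-r)p'\ge2$, and therefore
\[
\int_0^{1/2}g^{p'}ds\ge\sum_\beta\int_0^{1/2}(\beta^{1-r}f_\beta)^{p'}ds\ge c^{p'}\sum_\beta\mathbf 1_{\mathcal E_\beta}\,\beta^{(3-r)p'-2}\ge c^{p'}\sum_\beta\mathbf 1_{\mathcal E_\beta}.
\]
Letting $R\to\infty$ proves \eqref{eq:g}. The last assertion follows from \eqref{eq:N1}.
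\end{proof}

\subsection{Infinite dimensions.}

In a Hilbert space the noise can act on a new coordinate during each short time interval. A bounded operator can then shift the coordinates separately, so that all these bursts occur at the same time, and apply a Hilbert transform to each. The resulting logarithms add up, in the manner of Menshov's examples of divergent orthogonal series.

\begin{theorem}\label{thm:infinite}
Let $H=\ell^2\oplus\R$, $F=L^2(0,2;\ell^2)$ and $T=4$. There is a standard It\^o process $X=\int\sigma\,dW$, with deterministic Borel $\sigma$ and $|\sigma|\le1$, for which the following hold.
\begin{enumerate}
\item[(i)] For some bounded $a\in C_b^\infty(\cC;\R)$, $\|\cR\|_1=\infty$ almost surely. In particular the lag-kernel hypothesis fails almost surely.
\item[(ii)] For some bounded $a\in C_b^\infty(\cC;F)$, $\|\cR\|_p=\infty$ almost surely for all $1\le p\le2$.
\end{enumerate}
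\end{theorem}

\begin{proof}
Let $\delta_n=c/(n\log^2(n+1))$, with $c>0$ so small that $\sum_{n\ge1}\delta_n\le1$. Choose disjoint intervals $J_n=[s_n,s_n+\delta_n)\subset[0,1]$. Put $X=(V,0)$, where $V_n(t)=\int_0^t\mathbf 1_{J_n}\,dW$. The process $V$ vanishes before time $0$ and is constant after time $1$.

The truncated Hilbert transform
\[
(\mathsf Tf)(s)=\int_0^1\frac{f(s+\theta)-f(s-\theta)}{\theta}\,d\theta
\]
has the bounded symbol $2i\int_0^1\theta^{-1}\sin(\xi\theta)\,d\theta$. It is therefore bounded on $L^2(\R)$, and its values on an interval depend only on the values of $f$ within distance one. For an $\ell^2$-valued path $x$, define
\[
(\mathsf Ax)_n(\theta)=(\mathsf Tx_n)(\theta+2-s_n),\qquad0\le\theta\le2 .
\]
Then $|\mathsf Ax|_F\le C\|x\|_{L^2(0,5;\ell^2)}\le C\|x\|$. Moreover,
\[
(\mathsf AV_t)(\theta)=\Gamma(t-\theta),\qquad\text{where }\ \Gamma_n(s)=-(\mathsf TV_n)(s-2+s_n).
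\]
Each $\Gamma_n$ is continuous, since $V_n$ is H\"older continuous. The stochastic Fubini theorem gives
\[
-\Gamma_n(2)=\int_0^1V_n(s_n+\theta)\,\frac{d\theta}\theta=\int_{J_n}\log\frac1{s-s_n}\,dW(s).
\]
These are independent centred Gaussian variables. Their variances are at least $\delta_n\log^2(1/\delta_n)$, which is of order $1/n$. Hence $\sum_n\Gamma_n(2)^2=\infty$ almost surely, and Fatou's lemma gives
\begin{equation}\label{eq:blow}
\lim_{s\to2}|\Gamma(s)|=\infty\quad\text{almost surely.}
\end{equation}

The functionals for (i) and (ii) are, respectively,
\begin{equation}\label{eq:a2}
a_1(x,z)=\frac{\int_0^2|(\mathsf Ax)(\theta)|^2\tanh z(\theta)\,d\theta}{1+|\mathsf Ax|_F^2},\qquad
a_2(x,z)(\theta)=\frac{(\mathsf Ax)(\theta)\tanh z(\theta)}{(1+|\mathsf Ax|^2_F)^{1/2}}.
\end{equation}
The maps $f\mapsto f/(1+|f|_F^2)^{1/2}$ on $F$ and $z\mapsto\tanh z$ on $C([0,2])$ are bounded together with all their derivatives. Both functionals are bounded multilinear expressions in these maps, so they are bounded and belong to $C_b^\infty$.

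The function $w(t)=(1+|\mathsf AV_t|_F^2)^{-1/2}$ is continuous and positive. Let $z\ge0$ be continuous and supported in $(2,2+\delta)$, with $\delta<1$. For $t\in[3,4]$, the operators $\cR_1,\cR_2$ associated with $a_1,a_2$ satisfy
\[
\cR_1(0,z)(t)=w(t)^2\int|\Gamma|^2z\,ds,\qquad|\cR_2(0,z)(t)|_F=w(t)\Big(\int|\Gamma|^2z^2\,ds\Big)^{1/2}.
\]
Put $\mu_\delta=\min_{[3,4]}w\cdot\inf_{(2,2+\delta)}|\Gamma|$. Since $\|z\|_{L^p}\le\|z\|_{L^2}$ for $p\le2$, we obtain $\|\cR_1\|_1\ge\mu_\delta^2$ and $\|\cR_2\|_p\ge\mu_\delta$. By \eqref{eq:blow}, $\mu_\delta\to\infty$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency and the moment bounds follow from Theorem~\ref{thm:upper} for $p>1$ and from Theorem~\ref{thm:three} for $p=1$. A non-integer $r\le1+2/p$ is less than $3$, so Theorem~\ref{thm:finite} excludes it in every row. The restrictions on $p$ in the last two rows are necessary by Theorem~\ref{thm:infinite}.
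\end{proof}

\section{Application to the Optimal Control Problem.}\label{sec:control}

\subsection{Formulation of the problem.}

Let $U$ be a nonempty convex subset of a Hilbert space. Admissible controls are progressively measurable, square integrable and $U$-valued, with a prescribed square integrable history. As in \cite{Ch}, the control acts through
\[
v_d(t)=\int_0^\infty\phi(t-\theta,t)v(t-\theta)\,\alpha(d\theta),
\]
where $\phi$ is bounded and Borel and $\alpha$ is a finite signed measure. The state equation and the cost to be minimized are
\begin{equation}\label{eq:system}
\begin{aligned}
dX(t)&=b\big(t,X(t),a(X_t),v_d(t)\big)dt+\sigma\big(t,X(t),a(X_t),v_d(t)\big)dW(t),\\
J(v)&=\E\Big[\int_0^Tl\big(t,X(t),a(X_t),v_d(t)\big)dt+h(X(T))\Big],
\end{aligned}
\end{equation}
with $X=\gamma$ on $(-\infty,0]$.

\begin{assumption}\label{ass}
The history $\gamma$ is deterministic and Lipschitz, and $a\in C^1_b(\cC;F)$. The coefficients $b,\sigma,l$ are progressively measurable and $h$ is $\mathcal F_T$-measurable. All four are continuously differentiable in their arguments $(x,y,v)$, with uniformly bounded derivatives. Finally, $b$, $\sigma$, $l(\cdot,0,0,0)$ and $h(0)$ are bounded.
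\end{assumption}

Every controlled state is then a standard It\^o process. For $1<q<\infty$ let $\cM^q$ denote the progressively measurable processes $f$, with values in the appropriate Hilbert space, such that $\|f\|_{L^2(0,T)}\in L^q(\Omega)$. Its dual is $\cM^{q'}$.

Let $u$ be an optimal control with state $X$, and let $\cH=\langle b,Y\rangle+\langle\sigma,Z\rangle+l$ be the Hamiltonian. All derivatives below are evaluated along $(X,u)$. With $\cR^*$ from Lemma~\ref{lem:dual}, the adjoint equation is
\begin{equation}\label{eq:adj}
\begin{gathered}
-dY(t)=D(t)\,dt-Z(t)\,dW(t),\qquad Y(T)=h_x(X(T)),\\
D(t)=\cH_x(t)+E_t\big[(\cR^*\cH_y)(t)\big].
\end{gathered}
\end{equation}
The dual form of Doob's inequality states that $\|\int_0^T|E_t[f(t)]|\,dt\|_{(q)}\le q\,\|\int_0^T|f(t)|\,dt\|_{(q)}$. Together with Lemma~\ref{lem:dual}, it shows that
\begin{equation}\label{eq:D}
\int_0^T|D(t)|\,dt\in L^q(\Omega)\qquad\text{whenever }(Y,Z)\in\cM^q .
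\end{equation}

\subsection{Necessary conditions without a kernel hypothesis.}

The generator of \eqref{eq:adj} need not be Lipschitz for the $L^2$ norm in time, as the existence theorems of \cite{Ch,LSW} require. We solve the equation by duality, in the spirit of Hu and Peng \cite{HP}.

\begin{theorem}\label{thm:smp}
Suppose Assumption~\ref{ass} holds and $u$ is optimal.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:adj} has a unique solution $(Y,Z)\in\cM^2$, and it belongs to every $\cM^q$. For almost every $(t,\omega)$ and all $v\in U$,
\begin{equation}\label{eq:smp}
\Big\langle E_t\Big[\int_{[0,T-t]}\phi(t,t+\theta)\cH_v(t+\theta)\,\alpha(d\theta)\Big],\,v-u(t)\Big\rangle\ge0 .
\end{equation}
\item[(ii)] Let $a\in C^r_b$ with $r>1+2/p$. If $2<p<\infty$, or if $p=2$ and $\dim F<\infty$, then $\E\int_0^T|D(t)|^{p'}dt<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a continuous process $\xi$ vanishing at negative times, put $\partial b\,\xi=b_x\xi+b_y\cR\xi$, and define $\partial\sigma$ and $\partial l$ in the same way. At time $t$, each is bounded by $C\sup_{s\le t}|\xi(s)|$. For $(f,g)\in\cM^q$, consider
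\[
d\xi=(\partial b\,\xi+f)\,dt+(\partial\sigma\,\xi+g)\,dW,\qquad\xi=0\ \text{ on }(-\infty,0].
\]
The Burkholder--Davis--Gundy inequality and contraction on short intervals give a unique solution, with $\|\sup_t|\xi(t)|\|_{(q)}\le C_q\|(f,g)\|_{\cM^q}$. The linear functional
\[
\ell(f,g)=\E\Big[\int_0^T\partial l\,\xi\,dt+\langle h_x,\xi(T)\rangle\Big]
\]
is therefore bounded on every $\cM^q$. Hence there is a unique pair $(Y,Z)$, lying in every $\cM^q$, such that
\begin{equation}\label{eq:rep}
\ell(f,g)=\E\int_0^T\big(\langle Y,f\rangle+\langle Z,g\rangle\big)dt,\qquad(f,g)\in\cM^2 .
\end{equation}

The map $(f,g)\mapsto(f_0,g_0)=(f+\partial b\,\xi,\,g+\partial\sigma\,\xi)$ is a bijection of $\cM^2$, since $\xi=\int f_0\,dt+\int g_0\,dW$. By Lemma~\ref{lem:dual} and the adaptedness of $\xi$, a pair $(Y,Z)\in\cM^2$ thus satisfies \eqref{eq:rep} if and only if
\begin{equation}\label{eq:rep2}
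\E\int_0^T\big(\langle Y,f_0\rangle+\langle Z,g_0\rangle\big)dt=\E\Big[\int_0^T\langle D,\xi\rangle\,dt+\langle h_x,\xi(T)\rangle\Big]
\end{equation}
for all $(f_0,g_0)\in\cM^2$, where $D$ is computed from $(Y,Z)$.

By \eqref{eq:D} and martingale representation, the backward equation with this given drift $D$ and terminal value $h_x$ has a unique solution $(\bar Y,\bar Z)$. It\^o's formula shows that $(\bar Y,\bar Z)$ represents the right side of \eqref{eq:rep2}. So \eqref{eq:rep2} is equivalent to $(Y,Z)=(\bar Y,\bar Z)$, that is, to \eqref{eq:adj}. This proves existence and uniqueness.

Let $v(\cdot)$ be admissible and put $\hat v_d=v_d-u_d\in\cM^2$. The derivatives of the coefficients are bounded and continuous. By Gr\"onwall's inequality and dominated convergence, the state of $u+\epsilon(v-u)$ therefore has right derivative $\xi$ at $\epsilon=0$ in $L^2(\Omega;C([0,T];H))$, with $(f,g)=(b_v\hat v_d,\sigma_v\hat v_d)$. Optimality and \eqref{eq:rep} give
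\[
0\le\ell(f,g)+\E\int_0^T\langle l_v,\hat v_d\rangle\,dt=\E\int_0^T\langle\cH_v,\hat v_d\rangle\,dt .
\]
By Fubini's theorem, this is \eqref{eq:smp} integrated over $(t,\omega)$, with $v(t)$ in place of $v$. Take $v(\cdot)$ equal to a fixed point of $U$ on a progressive set and to $u$ elsewhere. Letting that point run through a countable dense subset of $U$ proves (i).

For (ii), note that $p'\le2$. Jensen's inequality and Lemma~\ref{lem:dual} give
\[
\E\int_0^T|D|^{p'}dt\le C\,\E\Big[\big(\|\cH_x\|_{L^2}+\|\cR\|_p\|\cH_y\|_{L^2}\big)^{p'}\Big].
\]
Every factor on the right has all moments, by (i) and Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Sharpness along optimal controls.}

The conditional expectation in \eqref{eq:adj} might in principle smooth out the singularities of Section~\ref{sec:lower}. The next theorem shows that it does not.

\begin{theorem}\label{thm:drift}
Each of the following occurs for a problem that satisfies Assumption~\ref{ass} and has the optimal control $u\equiv0$.
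\begin{enumerate}
\item[(i)] For any given $1<r<2$: $H=\R^2$, $a\in C^r_b(\cC;\R)$, and $D\notin L^{2/(3-r)}(0,T;H)$ almost surely. In particular $D\notin L^2(0,T;H)$ almost surely.
\item[(ii)] $H$ and $F$ are infinite-dimensional, $a\in C^\infty_b(\cC;F)$, and $D\notin L^2(0,T;H)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases take $U=[0,1]$, $v_d=v$, $h=0$ and $b=(0,\tanh v)$. The last coordinate of the state is then nonnegative, and it vanishes for $u\equiv0$.

(i) Take $T=1$, $\sigma=(1,0)$, the functional \eqref{eq:a1} and $l=y$. Since $a(x,z)\ge0$ for $z\ge0$, we have $J(v)\ge0=J(0)$. Here $\cH_x=0$ and $\cH_y=1$. By \eqref{eq:R1},
\[
(\cR^*1)(s)=\big(0,(1-e^{s-1})g(s)\big),\qquad0<s<1 .
\]
This process is adapted, so it equals $D$. Apply \eqref{eq:g} with $p=2/(r-1)$, for which $p'=2/(3-r)$.

(ii) Take $T=4$, the coefficient $\sigma$ of Theorem~\ref{thm:infinite} and the functional $a_2$ of \eqref{eq:a2}. By \eqref{eq:blow}, there are deterministic $\epsilon_n\in(0,1)$ such that $P(\inf_{(2,2+\epsilon_n)}|\Gamma|<n)\le2^{-n}$. Define $\psi\ge0$ by
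\[
\psi^2=\sum_{n\ge1}n^{-2}\epsilon_n^{-1}\mathbf 1_{(2,2+\epsilon_n)}.
\]
Then $\psi\in L^2$, whereas $\psi|\Gamma|\notin L^2$ almost surely by the Borel--Cantelli lemma. Put $l(t,y)=\langle G(t),y\rangle_F$, where
\[
G(t)(\theta)=\mathbf 1_{[3,4]}(t)\,\psi(t-\theta)\,\frac{\Gamma(t-\theta)}{|\Gamma(t-\theta)|},
\]
and the quotient is read as zero where it is undefined. The process $G$ is bounded in $F$. It is progressively measurable, because $\Gamma$ is $\mathcal F_1$-measurable.

If $z\ge0$ is the last coordinate of the state, the running cost at $t\in[3,4]$ equals $w(t)\int\psi|\Gamma|\tanh z\,ds\ge0$. So $u\equiv0$ is optimal. Here $\cH_x=0$, $\cH_y=G$ and
\[
(\cR^*G)(s)=\Big(0,\ \psi(s)|\Gamma(s)|\int_3^4w(t)\,dt\Big).
\]
This process is $\mathcal F_1$-measurable and vanishes for $s<2$. It therefore equals $D$, and it is almost surely not square integrable.
\end{proof}

By Theorem~\ref{thm:smp}(ii), the drift in example (i) is integrable to every power below $2/(3-r)$, and the drift in example (ii) to every power below $2$. Both exponents are therefore exact.

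\section{Conclusion.}

For time-independent memories along standard It\^o processes, we have located the smoothness at which the structural hypotheses of the delayed maximum principle become automatic. In finite dimensions the threshold is three derivatives for the lag-kernel hypothesis and two for $L^2$ boundedness, with random constants in both cases. When the state space and the values of the memory are infinite-dimensional, both properties can fail for $C^\infty_b$ functionals. Under Assumption~\ref{ass} the maximum condition still holds, provided the adjoint drift is only required to be integrable in time.

Since the classes $C^r_b$ are nested, our theorems also decide the three rows of Theorem~\ref{thm:main} for integer $r$, with two exceptions. We leave open $(p,r)=(1,3)$ in the first row and $(p,r)=(2,2)$ in the first two rows. It would also be of interest to find the thresholds when the state equation contains an unbounded operator, as in \cite{LSW,LW}, since the trajectory is then less regular in time.

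\begin{thebibliography}{99}

\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, \emph{Automatica} 46 (2010), 1074--1080.

\bibitem{Ch} G. Cheng, Stochastic maximum principle for optimal control of infinitely delayed systems of functional type in infinite dimensions, arXiv:2605.24650 (2026).

\bibitem{CMS} F. Colonius, A. Manitius and D. Salamon, Structure theory and duality for time varying retarded functional differential equations, \emph{J. Differential Equations} 78 (1989), 320--353.

\bibitem{GM} G. Guatteri and F. Masiero, Stochastic maximum principle for problems with delay with dependence on the past through general measures, \emph{Math. Control Relat. Fields} 11 (2021), 829--855.

\bibitem{HP} Y. Hu and S. Peng, Maximum principle for optimal control of stochastic system of functional type, \emph{Stochastic Anal. Appl.} 14 (1996), 283--301.

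\bibitem{Li} J. E. Littlewood, On bounded bilinear forms in an infinite number of variables, \emph{Quart. J. Math.} 1 (1930), 164--174.

\bibitem{LSW} G. Liu, J. Song and M. Wang, Anticipated backward stochastic evolution equations and maximum principle for path-dependent systems in infinite dimensions, arXiv:2504.18798 (2025).

\bibitem{LW} G. Liu and M. Wang, Maximum principle for stochastic delay evolution equations with jumps, arXiv:2612.01344 (2026).

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.

\bibitem{VV} H. Vogt and J. Voigt, Modulus semigroups and perturbation classes for linear delay equations in $L_p$, \emph{Positivity} 12 (2008).

\end{thebibliography}

\end{document}
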